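# Typical and Rare Generalization Errors of Bayesian Prediction in Singular Statistical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the true distribution lies at the apex of a Gaussian cone model and that the prior is uniform in the amplitude. The mean generalization error of the Bayesian predictive distribution is then asymptotically $1/2n$, whatever the dimension $d$, the shape parameter $c$ and the prior on the direction. Amari, Park and Ozeki (2001) suggested that the error even decreases with $d$. Its mean cannot, but its value on a typical sample can.

We determine how far it can decrease. Put $d_*=\min\{d+2,(1+c^2)^2\}$. Over all smooth positive priors on the direction, the smallest median error has exact order $d_*^{-1/3}/n$, once $n$ exceeds a constant multiple of $d_*^{5/6}$. We also find the worst upper tail of the limiting error, up to constants in the prefactor and the exponent. Markov's inequality turns out to be sharp in order up to the level $\sqrt{d_*}/n$. A second lower bound applies to every realizable analytic model satisfying Watanabe's conditions. For a fixed learning coefficient $\lambda$, the asymptotic median error is at least of order $1/\{(\lambda+\nu)n\}$, where $\nu$ is the singular fluctuation. Cone models attain this order in $\nu$.

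*Keywords:* Cone model; Bayesian predictive distribution; Small-ball inequality; Singular fluctuation

## 1. INTRODUCTION

In a regular statistical model, the generalization error multiplied by $2n$ is asymptotically chi-squared. Its mean therefore determines its whole distribution. At a point where the parameters are unidentifiable, the limit is instead a functional of a Gaussian random field, and its mean need not describe what happens on most samples.

Amari, Park and Ozeki (2001) studied this situation in a cone model with an amplitude $\xi$, a direction $\omega\in S^d$ and a shape parameter $c$ (see also Amari, Park and Ozeki, 2006). At the apex, they found that the mean error of the maximum likelihood estimator (MLE) grows linearly in $d$, while that of Bayesian prediction under the uniform prior stays bounded. An expansion for large $d$ led them to state that the latter decreases with $d$. In fact its coefficient is exactly $1/2$, in agreement with the law $\lambda/n$ of Watanabe (2001). Thus no choice of the shape, or of the prior on $\omega$, improves the mean.

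Later work has mostly concerned means as well. Watanabe and Amari (2003) let the true distribution move away from the singularity, and Gao and You (2026) compare the risks of rotation invariant radial priors in high dimensions. The closest results to ours are those of Watanabe (2009; 2010a). He proved that the rescaled error converges in law, and introduced the singular fluctuation $\nu$, which measures the gap between the generalization and training errors. The limit is not chi-squared in general (Watanabe, 2010b). Wang and Yang (2026) give high-probability upper bounds for a different quantity, the posterior average of the risk. In model aggregation, Audibert (2008) showed that a mixture rule can be optimal in the mean and poor in its deviations. We know of no earlier sharp bounds on how small the median, or how heavy the tail, of the Bayes error can be at a singularity.

The present paper gives such bounds. At the apex of the cone model, the effective dimension is
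$$d_*=\min\{d+2,\ (1+c^2)^2\}. \tag{1.1}$$
Keep the prior on $\xi$ uniform. We show that a suitable smooth prior on $\omega$, depending on $c$ and $d$, lowers the median error to the order $d_*^{-1/3}/n$, and that no prior on $\omega$ does better. In this sense the error can decrease with the number of parameters, and the optimal exponent is $1/3$. In the other direction, some priors produce errors of order $\sqrt{d_*}/n$ with probability of order $1/\sqrt{d_*}$. Hence the dimension-free mean has no counterpart in the form of an exponential tail bound that is uniform in the dimension, the shape and the prior.

Section 2 derives the basic identities, and Section 3 describes the models. We prove the lower bounds in Section 4 and construct models attaining them in Section 5. Section 6 treats the upper tail and finite samples, and Section 7 concludes.

## 2. GENERALIZATION ERROR AS A RANDOM VARIABLE

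Consider the Gaussian distributions on $R^N$ with mean $\mu$ and identity covariance, and let the true distribution $p_o$ have mean $0$. We write $\mu=ra$ with $r>0$ and $|a|=1$, and use the improper prior
$$r^{\kappa-1}dr\,\sigma(da). \tag{2.1}$$
Here $\kappa>0$, and $\sigma$ is any probability measure on the unit sphere. Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

Let $D$ be a sample of size $n$, and let $X$ be its sum divided by $\sqrt n$, which is a standard Gaussian vector. Put
$$Z(x)=\iint e^{ra\cdot x-r^2/2}\,r^{\kappa-1}dr\,\sigma(da),\qquad S=\log Z. \tag{2.2}$$
Let $\langle\cdot\rangle=\langle\cdot\rangle_x$ denote the average with respect to the normalized integrand. At $x=X$ this is the posterior average, after the parameter has been multiplied by $\sqrt n$. We define
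$$Q=\nabla S=\langle\mu\rangle,\qquad H=\nabla^2S,\qquad G=|Q|^2,\qquad 2\nu=E[\operatorname{tr}H]. \tag{2.3}$$
Under $E$ and $P$, functions are evaluated at $X$. The matrix $H$ is the posterior covariance, and $\|H\|$ denotes its Frobenius norm. The gap between the mean generalization and training errors is asymptotically $2\nu/n$ (Amari, Park and Ozeki, 2001; Watanabe, 2010a).

Given $a$, the posterior density of $r$ is proportional to $r^{\kappa-1}e^{-(r-a\cdot x)^2/2}$, and this law increases stochastically with $a\cdot x$. Therefore, for each $j\ge1$,
$$\langle r^j\rangle\le C_j(1+Y_*)^j,\qquad Y_*=\max_{a\in\operatorname{supp}\sigma}|a\cdot x|\le|x|. \tag{2.4}$$
Consequently, all functions of $x$ that we integrate by parts are smooth and have derivatives of polynomial growth.

We use the operators
$$L=\Delta-x\cdot\nabla,\qquad \tilde L=L+2Q\cdot\nabla .$$
On the function $e^{ra\cdot x-r^2/2}$, the operator $L$ acts as $-r\partial_r$. Let $\chi$ be a locally Lipschitz function on $[0,\infty)$ whose derivative has polynomial growth. Integration by parts in $r$ gives
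$$L\{Z\langle\chi(r)\rangle\}=Z\langle\kappa\chi(r)+r\chi'(r)\rangle .$$
In particular $LZ=\kappa Z$, and so $L(Zf)=Z(\kappa f+\tilde Lf)$. It follows that
$$LS=\kappa-G,\qquad \tilde LQ=Q,\qquad \tilde L\langle\chi(r)\rangle=\langle r\chi'(r)\rangle, \tag{2.5}$$
where the second identity is the gradient of the first. The first is the Gaussian form of a relation between the generalization and cross-validation errors due to Watanabe (2010b). Gaussian integration by parts now gives
$$E[Q\cdot\nabla f]=E[(G-\kappa)f],\qquad E[\tilde Lf]=2E[(G-\kappa)f]. \tag{2.6}$$
Taking $f=1$ and $f=\langle\chi(r)\rangle$, we obtain
$$E[G]=\kappa,\qquad E[G\langle\chi(r)\rangle]=E\langle\kappa\chi(r)+\tfrac12r\chi'(r)\rangle. \tag{2.7}$$
Since $\langle r^2\rangle=G+\operatorname{tr}H\ge G$, the choice $\chi(r)=r^2$ yields
$$E\langle r^2\rangle=\kappa+2\nu,\qquad E[G^2]\le(\kappa+1)(\kappa+2\nu). \tag{2.8}$$

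The generalization error on the sample $D$ is the Kullback-Leibler divergence $K_n=K[p_o:p(\cdot|D)]$, where $p(\cdot|D)$ is the predictive distribution.

**Lemma 1.** Put $\tau=\frac12\log(1+1/n)$. Then
$$E[K_n]=\kappa\tau,\qquad E\,|K_n/\tau-G|\le \operatorname{Var}(G)/n. \tag{2.9}$$
In particular, $2nK_n$ converges in law to $G$.

*Proof.* The marginal likelihood of $D$, divided by its density under $p_o$, is $n^{-\kappa/2}Z(X)$. Hence
$$\frac{p(y|D)}{p_o(y)}=e^{-\kappa\tau}\,\frac{Z\big((\sqrt nX+y)/\sqrt{n+1}\big)}{Z(X)} .$$
Let $P_s=e^{sL}$ be the Ornstein-Uhlenbeck semigroup. Averaging the negative logarithm over $y$ and using (2.5), we get
$$K_n=\kappa\tau+S(X)-P_\tau S(X)=\int_0^\tau P_sG(X)\,ds .$$
This gives the mean. Next, $LG$ is the difference of the nonnegative functions $\tilde LG=2G+2\|H\|^2$ and $2Q\cdot\nabla G=4Q^THQ$. By (2.6), each has mean $2\operatorname{Var}(G)$. Thus $E|P_sG-G|\le sE|LG|\le4s\operatorname{Var}(G)$. Average over $s\in[0,\tau]$ and use $\tau\le1/(2n)$. ∎

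## 3. MODELS WITH CONE SINGULARITIES

We say that $\sigma$ is *of type* $(b,k)$ if there is an orthogonal projection $\Pi$ of rank $k$ such that
$$b\,|\Pi a|^2\ge1\qquad\text{for all }a\in\operatorname{supp}\sigma. \tag{3.1}$$
Every $\sigma$ is of type $(1,N)$.

### 3.1. Cone Model

For $d\ge1$ and $c>0$, the cone model in $R^{d+2}$ is
$$\mu=\xi a(\omega),\qquad a(\omega)=\frac{(1,c\omega)}{\sqrt{1+c^2}},\qquad \xi\in R,\quad \omega\in S^d. \tag{3.2}$$
The prior $|\xi|^{\kappa-1}d\xi\,\pi(d\omega)$ has the form (2.1) up to a constant factor, with $\sigma$ the law of $\pm a(\omega)$. The uniform prior on $\xi$ is the case $\kappa=1$. Projection on the first coordinate shows that $\sigma$ is of type $(1+c^2,1)$, as well as of type $(1,d+2)$. The smaller of the two values of $b^2k$ is $d_*$.

Integrating out $\xi$, we have
$$Q(x)=\frac{\int J'(a(\omega)\cdot x)\,a(\omega)\,\pi(d\omega)}{\int J(a(\omega)\cdot x)\,\pi(d\omega)},\qquad J(z)=e^{z^2/2}E|z+\zeta|^{\kappa-1}, \tag{3.3}$$
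where $\zeta$ is standard normal. The function $J$ is even and convex, and
$$J(z)\asymp(1+|z|)^{\kappa-1}e^{z^2/2},\qquad |J'(z)/J(z)-z|\le C. \tag{3.4}$$
For the second bound, note that the difference equals $E[\zeta|z+\zeta|^{\kappa-1}]/E|z+\zeta|^{\kappa-1}$, which is continuous and tends to $0$ at infinity.

If $\pi_j\to\pi$ weakly, the corresponding functions $G$ and $\langle r^2\rangle$ converge pointwise, and (2.4) dominates them. We may therefore construct finitely supported priors and afterwards replace them by smooth positive densities.

### 3.2. Radial Basis Unit

Let $\varphi(u)=\cos(\pi u/2)$ for $|u|\le1$, and let $\varphi(u)=0$ otherwise. Consider one hidden unit with output weight $\xi$ and center $\omega$, observed with standard Gaussian noise at the inputs $0,1,\dots,M$. Its mean vector is
$$\mu_j=\xi\,\varphi(j-\omega),\qquad \xi\in R,\quad\omega\in[0,M]. \tag{3.5}$$
The vector $a(\omega)=(\varphi(j-\omega))_{j=0}^M$ has unit length. We give this two-parameter model the flat prior $d\xi\,d\omega$. Then $\kappa=1$, and (3.3) holds with $J(z)=e^{z^2/2}$.

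### 3.3. Analytic Models

Consider a model and a prior satisfying conditions (A.1)–(A.3) of Watanabe (2010a). These require a compact parameter set defined by analytic inequalities, and a prior that is a nonnegative analytic function times a smooth positive one. They also require a realizable true distribution, and an analytic log density ratio with certain moment bounds. Let $\lambda$ and $\nu$ be the learning coefficient and the singular fluctuation of the ordinary Bayes posterior.

We use the following result, which is Theorem 1 of that paper together with the form of the limit found in its proof (see also Watanabe, 2009, Chapter 6). There exist

- a compact metric space $\Omega$ with a probability measure $\sigma$,
- a continuous map $a$ from $\Omega$ to the unit sphere of $L^2(p_o)$,
- a continuous centered Gaussian field $Y$ on $\Omega$ whose covariance is the inner product of $a(\omega)$ and $a(\omega')$,

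such that
$$2nK_n\to G=\|\langle ra(\omega)\rangle\|^2\ \text{ in law},\qquad E\langle r^2\rangle=2(\lambda+\nu). \tag{3.6}$$
Here $\langle\cdot\rangle$ is the average with weight $r^{2\lambda-1}e^{rY(\omega)-r^2/2}dr\,\sigma(d\omega)$. Watanabe's variable $t$ is our $r^2/2$. The limit is thus a possibly infinite-dimensional version of (2.3), with $\kappa=2\lambda$.

## 4. LOWER BOUNDS ON THE GENERALIZATION ERROR

The idea is to estimate $H$ in two ways on the region where $Q$ is small. The equation $LS=\kappa-G$ prevents $H$ from being small there. On the other hand, $Q$ and its majorant $\langle r\rangle$ solve the same equation $\tilde Lf=f$, and this gives an upper bound for $H$.

Fix $\epsilon>0$ and put
$$F=\sqrt{\epsilon^2+G},\qquad u=\epsilon/F,\qquad m=E[u^3].$$
Then $P(G\le\epsilon^2)\le2^{3/2}m$, so it suffices to bound $m$.

For the first estimate, observe that $-Q\cdot\nabla u^3=3u^3\,Q^THQ/F^2\le3u^3\|H\|$ and $Gu^3\le\epsilon^2$. Hence (2.6) with $f=u^3$ gives
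$$\kappa m\le\epsilon^2+3E[u^3\|H\|]. \tag{4.1}$$

The second estimate is a calculation of Bochner type (see Bakry, Gentil and Ledoux, 2014, for the method). As a function of $Q$, the quantity $F$ has gradient $Q/F$ and Hessian $I/F-QQ^T/F^3\succeq(\epsilon^2/F^3)I$. The chain rule and $\tilde LQ=Q$ therefore give
$$\tilde LF\ge\frac GF+\frac{\epsilon^2}{F^3}\|H\|^2\ge F-\epsilon+\frac{u^3\|H\|^2}{\epsilon}.$$
Put $\Psi=\langle r\rangle+\epsilon-F$. Since $|Q|\le\langle r\rangle$ and $\tilde L\langle r\rangle=\langle r\rangle$, we have
$$0\le\Psi\le\langle r\rangle,\qquad \tilde L\Psi\le\Psi-u^3\|H\|^2/\epsilon .$$
Let $h(s)$ be either $s$ or $Rs/(R+s)$, with $R>0$. Then $h$ is increasing and concave, and $sh'(s)\le h(s)$. Hence
$$\tilde Lh(\Psi)\le h(\Psi)-h'(\Psi)u^3\|H\|^2/\epsilon .$$
By (2.6), the left side has mean at least $-2\kappa E[h(\Psi)]$. We conclude that
$$E[h'(\Psi)u^3\|H\|^2]\le(1+2\kappa)\,\epsilon\,E[h(\Psi)]. \tag{4.2}$$

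First take $h(s)=s$. By (2.8), $E[\Psi]\le\sqrt{\kappa+2\nu}$. In (4.1), the Cauchy-Schwarz and arithmetic-geometric mean inequalities give
$$3E[u^3\|H\|]\le\frac{\kappa m}2+\frac9{2\kappa}E[u^3\|H\|^2].$$
Therefore
$$m\le\frac{2\epsilon^2}{\kappa}+\frac{9(1+2\kappa)}{\kappa^2}\,\epsilon\sqrt{\kappa+2\nu}. \tag{4.3}$$

To reach the optimal power of the dimension, we must use the size of $r$ only on the region where $Q$ is small. Put $w=E[u^3\langle r^2\rangle]$ and take $h(s)=Rs/(R+s)$. Since $h\le R$, (4.2) gives
$$E\Big[\frac{u^3\|H\|^2}{(R+\Psi)^2}\Big]\le\frac{(1+2\kappa)\epsilon}R .$$
Minkowski's inequality and $\Psi^2\le\langle r^2\rangle$ give $E[u^3(R+\Psi)^2]\le(R\sqrt m+\sqrt w)^2$. We apply the Cauchy-Schwarz inequality to these two bounds with $R=\sqrt{w/m}$. Then (4.1) becomes
$$\kappa m\le\epsilon^2+6\sqrt{(1+2\kappa)\epsilon}\;(mw)^{1/4}. \tag{4.4}$$

It remains to bound $w$. Suppose that $\sigma$ is of type $(b,k)$, and put $F_\Pi=(\epsilon^2+|\Pi Q|^2)^{1/2}\le F$. Because $H\succeq0$,
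$$\operatorname{div}\frac{\Pi Q}{F_\Pi}=\frac{\operatorname{tr}(\Pi H)}{F_\Pi}-\frac{(\Pi Q)^TH(\Pi Q)}{F_\Pi^3}\ge\frac{\epsilon^2\operatorname{tr}(\Pi H)}{F_\Pi^3}\ge\frac{u^3\operatorname{tr}(\Pi H)}{\epsilon}.$$
The left side has mean $E[\Pi X\cdot\Pi Q/F_\Pi]\le\sqrt k$. By (3.1), $\langle r^2\rangle\le b\{\operatorname{tr}(\Pi H)+G\}$. Hence
$$w\le b(\epsilon\sqrt k+\epsilon^2). \tag{4.5}$$
These estimates lead to the main lower bound.

**Theorem 1.** For every $N$, every prior of the form (2.1), and every $g>0$,
$$P(G\le g)\le\frac{60(1+\kappa)}{\kappa^2}\sqrt{(\kappa+2\nu)\,g}. \tag{4.6}$$
If $\sigma$ is of type $(b,k)$, then also $P(G\le g)\le C\{(b^2k)^{1/3}g\}^{1/2}$. In particular, in the cone model with any prior on $\omega$,
$$P\big(G\le g\,d_*^{-1/3}\big)\le C\sqrt g. \tag{4.7}$$

*Proof.* Take $\epsilon=\sqrt g$. The bound (4.6) is trivial for $g>\kappa$. Otherwise $\epsilon^2\le\epsilon\sqrt{\kappa+2\nu}$, and (4.6) follows from (4.3), since $2^{3/2}(9+20\kappa)\le60(1+\kappa)$.

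For the second bound we may assume $\epsilon\le1$, because $b^2k\ge1$. By (4.4), either $m\le2\epsilon^2/\kappa$ or $m^3\le C\epsilon^2w$. By (4.5), $w\le2\epsilon b\sqrt k$. In both cases $m\le C\epsilon(b^2k)^{1/6}$. ∎

**Corollary 1.** For an analytic model as in Section 3.3, the limit in law $B$ of $nK_n$ satisfies
$$P(B\le g)\le\frac{30(1+2\lambda)}{\lambda^2}\sqrt{(\lambda+\nu)\,g}\quad(g>0),\qquad E[B^2]\le(\lambda+\tfrac12)(\lambda+\nu). \tag{4.8}$$

*Proof.* Approximate $\sigma$ in (3.6) weakly by finitely supported measures. Each of them gives a model of Section 2, in the span of finitely many vectors $a(\omega)$. By the continuity of $a$ and $Y$, the corresponding variables $G$ and $\langle r^2\rangle$ converge almost surely. The latter are dominated by the integrable variable $C(1+\max Y^2)$. By Fatou's lemma and continuity of the bound in $g$, the inequalities (4.6) and (2.8) pass to the limit. Finally, put $\kappa=2\lambda$ and $B=G/2$. ∎

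Thus, for a given $\lambda$, the typical error can be far below the mean error only if the gap between the generalization and training errors is large.

There is also a comparison with the MLE. In the models of Sections 3.1 and 3.2, its mean error is $E[\max_\omega(a(\omega)\cdot X)^2]/2n$ (Amari, Park and Ozeki, 2001, equation (4.12)). By (2.4) and (4.6), the median of $G$ is at least a constant divided by $E[\max_\omega(a(\omega)\cdot X)^2]$.

## 5. MODELS ATTAINING THE LOWER BOUNDS

The constructions use the mechanism of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). When there are many nearly orthogonal directions, the denominator in (3.3) collects contributions from all levels of the Gaussian field. The length of the numerator is governed mainly by the highest levels.

### 5.1. Cone Model

**Theorem 2.** For every $\kappa>0$, $d\ge1$ and $c>0$, there is a smooth positive prior density on $S^d$ for which
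$$E\big[(d_*^{1/3}G)^{1/4}\big]\le C,\qquad \nu\le Cd_*^{1/3}. \tag{5.1}$$
Consequently, the infimum of the median of $G$ over such densities is $\asymp d_*^{-1/3}$.

We first describe the field at one random direction. Fix $x=(x_1,x')$ with $x'\ne0$, and let $\omega$ be uniform on $S^d$. Then $z=a(\omega)\cdot x=\alpha+sy$, where
$$\alpha=\frac{x_1}{\sqrt{1+c^2}},\qquad s=\frac{c|x'|}{\sqrt{(1+c^2)d}},\qquad y=\sqrt d\,\frac{\omega\cdot x'}{|x'|}.$$
Let $f$ be the density of $z$.

**Lemma 2.** Suppose that $T\ge2$, $d\ge25T^2$, $|\alpha|\le1/T$ and $1/2\le s^2\le1+T^{-2}$. Put $\theta=T^2|1-s^2|+T^4/d$. Then, for $|z|\le2T$ and $T\le v\le2T$,
$$C^{-1}e^{-C\theta}\le e^{z^2/2}f(z)\le C,\qquad |f(z)-f(-z)|\le C|\alpha|Te^{-z^2/2}, \tag{5.2}$$
$$\int_{|z|>v}f(z)\,dz\le Ce^{-v^2/2}/T. \tag{5.3}$$

*Proof.* The density of $y$ is $q(y)=\gamma_d(1-y^2/d)_+^{(d-2)/2}$, with $\gamma_d\asymp1$. It is at most $Ce^{-y^2/2}$ everywhere. For $y^2\le d/2$, it satisfies
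$$q(y)\ge C^{-1}e^{-y^2/2-Cy^4/d},\qquad |(\log q)'(y)|\le2|y| .$$
If $|z|\le2T$, then $y=(z-\alpha)/s$ satisfies $y^2\le11T^2\le d/2$ and
$$z^2-C\le y^2\le z^2+C+CT^2|1-s^2|.$$
Since $f(z)=q(y)/s$, the first part of (5.2) follows. Since $f(-z)=q((z+\alpha)/s)/s$, we also have $|\log f(z)-\log f(-z)|\le C|\alpha|T\le C$, which gives the second part. Finally, $|z|>v$ implies $|y|>v'=(v-|\alpha|)/s$. Here $v'\ge T/2$ and $v'^2\ge v^2-C$, so the Gaussian bound on $q$ gives (5.3). ∎

*Proof of Theorem 2.* If $d_*$ is below a fixed constant, a prior concentrated near one direction satisfies (5.1), by (2.4) and (2.7). We may therefore assume that $T=d_*^{1/6}$ is large. Note that $d+2\ge T^6$ and $1+c^2\ge T^3$.

Put $M=\lceil Te^{T^2/2}\rceil$. Draw $\omega_1,\dots,\omega_M$ uniformly from $S^d$, independently of each other and of $X$, and give them equal prior weights. With $z_i=a(\omega_i)\cdot X$,
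$$Q=\frac{\sum_iJ'(z_i)a(\omega_i)}{\sum_iJ(z_i)}. \tag{5.4}$$
We claim that, with respect to both $X$ and the directions,
$$P(T|Q|>A)\le C/A\qquad(A\ge1). \tag{5.5}$$
For $A>T^2$ this follows from $E[G]=\kappa$ and Markov's inequality. Let $1\le A\le T^2$.

We have $E[\alpha^4]\le3T^{-6}$ and $E[(s^2-1)^2]\le CT^{-6}$. Thus $|\alpha|\le1/T$ and $|s^2-1|\le T^{-2}$, except with probability at most $C/T^2$. Condition on such a value $X=x$. The $z_i$ are then independent, and Lemma 2 applies with $\theta\le2$.

Consider the denominator of (5.4). By (3.4) and (5.2), the variables $J(z_i)1\{|z_i|\le T/2\}$ have mean at least $C^{-1}T^\kappa$ and are bounded by $CT^\kappa e^{T^2/8}$. Chebyshev's inequality gives
$$\sum_iJ(z_i)\ge C^{-1}MT^\kappa, \tag{5.6}$$
except with probability at most $Ce^{T^2/8}/M\le C/T^2$.

For the numerator, put $v=(T^2+2\log A)^{1/2}\in[T,2T]$ and
$$\eta_i=J'(z_i)\,1\{|z_i|\le v\}\,a(\omega_i).$$
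By (5.3), the numerator equals $\sum_i\eta_i$, except with probability at most $C/A$. For $|z|\le v$ we have $|J'(z)|\le CT^\kappa e^{z^2/2}$, so
$$E|\eta_i|^2\le CT^{2\kappa}\int_0^ve^{z^2/2}dz\le CAT^{2\kappa-1}e^{T^2/2}\le CAMT^{2\kappa-2}.$$

We bound the mean of $\eta_i$ by components. Since $J'$ is odd, (5.2) bounds its first coordinate by
$$\frac1{\sqrt{1+c^2}}\int_0^v|J'(z)|\,|f(z)-f(-z)|\,dz\le\frac{C|x_1|T^{\kappa+2}}{1+c^2}\le C|x_1|T^{\kappa-1}.$$
When $|z|\le v$, the component of $a(\omega)$ along $(0,x')$ has size at most $|y|/\sqrt d\le CT^{-2}$. Since $E[|J'(z)|;|z|\le v]\le CT^{\kappa+1}$, that component of the mean is at most $CT^{\kappa-1}$. The remaining components vanish by reflection symmetry. Therefore
$$E\Big|\sum_i\eta_i\Big|^2\le ME|\eta_1|^2+M^2|E\eta_1|^2\le C(A+x_1^2)M^2T^{2\kappa-2}. \tag{5.7}$$

By (5.6), (5.7) and Markov's inequality, the conditional probability of $T|Q|>A$ is at most
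$$C/T^2+C/A+C(A+x_1^2)/A^2 .$$
Integration over $x$ proves (5.5).

It follows that $E[(T|Q|)^{1/2}]\le C$, so some fixed choice of the directions satisfies the first bound in (5.1). For every fixed choice, the $z_i$ are standard normal, and (2.4) gives
$$2\nu\le C\big(1+E\max_iz_i^2\big)\le C\log M\le CT^2 .$$
We then smooth the prior as in Section 3.1. The assertion about the median follows from (5.1) and (4.7). ∎

The exponent $1/3$ balances two terms in (5.7). The highest values of the field contribute $T^{-2}$ to $G$. The correlation between the directions contributes $T^4/d_*$. These are equal when $T^2=d_*^{1/3}$.

By (4.6) and (5.1), the same priors satisfy $\kappa+2\nu\asymp d_*^{1/3}$. Hence the bound on the median given by (4.6) has the correct order in $\nu$, for every fixed $\kappa$.

### 5.2. Radial Basis Unit

The prior in Theorem 2 was designed for the purpose. The next result shows that the median and the mean also separate under a flat prior, with only two parameters.

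**Theorem 3.** In the model (3.5) with the flat prior and $M\ge2$, for all $g>0$,
$$P(G\log M\le g)\le C\sqrt g,\qquad P(G\log M>g)\le C/\sqrt g. \tag{5.8}$$
Thus $G$ has mean $1$ and median $\asymp1/\log M$, while the MLE has mean error $\asymp(\log M)/n$.

*Proof.* Put $Y(\omega)=a(\omega)\cdot X$. The maximum of $Y^2$ lies between $\max_jX_j^2$ and $2\max_jX_j^2$, so its mean is $\asymp\log M$. This gives the assertion about the MLE. Together with (2.4) and (4.6), it also gives the first inequality.

On $[j,j+1]$ we have $Y=\rho_j\cos\vartheta$, where $\rho_j^2=X_j^2+X_{j+1}^2$ and $\vartheta$ runs at constant speed through an interval of length $\pi/2$. Put $U_j=e^{\rho_j^2/2}$. Then
$$\int_j^{j+1}|Y|e^{Y^2/2}d\omega\le\frac2\pi U_j\int_{-\pi/2}^{\pi/2}e^{-\rho_j^2\sin^2\vartheta/2}\rho_j\cos\vartheta\,d\vartheta\le2U_j .$$
Each coordinate of $a(\omega)$ is nonzero on at most two of these intervals. Hence
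$$\Big|\int_0^MYe^{Y^2/2}a\,d\omega\Big|^2\le8\sum_jU_j^2 .$$
We have $P(U_j>t)=1/t$ for $t\ge1$. Truncation at $AM$ and Markov's inequality therefore give $P(\sum_jU_j^2>A^2M^2)\le2/A$ for $A\ge1$.

For the denominator, put $B_j=\int_j^{j+1}e^{Y^2/2}1\{Y^2\le\log M\}\,d\omega$. These variables lie in $[0,\sqrt M]$ and have mean $(2\log M/\pi)^{1/2}$. Moreover, $B_i$ and $B_j$ are independent when $|i-j|\ge2$. Thus $\operatorname{Var}(\sum B_j)\le3\sqrt M\,E\sum B_j$, and $\sum B_j$ is at least half its mean except with probability at most $C/\sqrt M$.

Combining the two estimates gives
$$P(G\log M>16\pi A^2)\le2/A+C/\sqrt M .$$
This proves the second inequality for $g\le M$. For $g>M$, it follows from $E[G]=1$ and $\log M\le\sqrt M$. ∎

Integrating (5.8) gives $E[G;\,G\le\delta\log M]\le C\sqrt\delta$. For a small fixed $\delta$, most of the mean Bayes error therefore comes from samples with $G>\delta\log M$. These samples have probability $O(1/\log M)$, and on them the Bayes error is at least a constant fraction of the mean error of the MLE.

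## 6. UPPER TAIL OF THE GENERALIZATION ERROR

We now determine how frequent large errors can be in the cone model. Put
$$\psi(t)=\min\Big\{t,\ \frac{t^2}{d+2}\Big\}+\frac t{1+c^2}. \tag{6.1}$$
Note that $\psi(t)\le2$ for $t\le\sqrt{d_*}$.

**Theorem 4.** For every $\kappa>0$, $d\ge1$, $c>0$ and $t\ge1$,
$$\frac1{Ct}\,e^{-C\psi(t)}\le\sup_\pi P(G>t)\le\frac Ct\,e^{-\psi(t)/C}, \tag{6.2}$$
where $\pi$ ranges over the smooth positive prior densities on $S^d$.

*Proof of the upper bound.* Let $\sigma$ be of type $(b,k)$, and put $\psi_{b,k}(t)=\min\{t/b,\ t^2/(b^2k)\}$. We first show that
$$E\langle1\{r^2>t\}\rangle\le Ce^{-\psi_{b,k}(t)/C}\qquad(t>0). \tag{6.3}$$
The argument uses the chi-squared test, as in Gaussian signal detection (Ingster and Suslina, 2003).

Write $X=(V_1+V_2)/\sqrt2$ with independent standard Gaussian vectors. Rescaling $r$ in (2.2) gives $\langle1\{r^2>t\}\rangle_X=UW$, where
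$$U=2^{\kappa/2}\frac{Z(V_1)}{Z(X)},\qquad W=\big\langle1\{r^2>t/2\}\,e^{\mu\cdot V_2-r^2/2}\big\rangle_{V_1}.$$
The case $t=0$ shows that $E[Z(X)/Z(V_1)]=2^{\kappa/2}$. Since the pair $(X,V_1)$ is exchangeable, $E[U]=2^\kappa$.

Put $v=t/(2b)$ and $\mathcal A=\{|\Pi V_2|^2>k+v/2\}$. Since $UW\le1$, we have $UW\le\sqrt{UW}$, and so
$$E[UW]\le P(\mathcal A)+2^{\kappa/2}\big(E[W;\mathcal A^c]\big)^{1/2}.$$
By a Gaussian shift and (3.1),
$$E[W;\mathcal A^c]\le\sup_{|\Pi\mu|^2\ge v}P\big(|\Pi(V_2+\mu)|^2\le k+v/2\big).$$
For $0<s\le1/4$ and $|\Pi\mu|^2\ge v$, the chi-squared generating functions satisfy
$$Ee^{s(|\Pi V_2|^2-k)}\le e^{2ks^2},\qquad Ee^{-s(|\Pi(V_2+\mu)|^2-k)}\le e^{ks^2-2sv/3}.$$
Thus $P(\mathcal A)$ and $E[W;\mathcal A^c]$ are both at most $e^{2ks^2-sv/6}$. The choice $s=\min\{1/4,\,v/(24k)\}$ proves (6.3).

Next, apply (2.7) to $\chi(r)=(r-\sqrt t/2)_+$. If $G>t$, then $\langle r\rangle>\sqrt t$, so $\langle\chi(r)\rangle\ge\sqrt t/2$. Hence
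$$\tfrac12t^{3/2}P(G>t)\le(\kappa+\tfrac12)E\langle r1\{r^2>t/4\}\rangle\le C\sqrt t\sum_{j\ge1}\sqrt j\,E\langle1\{r^2>jt/4\}\rangle .$$
We have $\psi_{b,k}(jt/4)\ge j\psi_{b,k}(t)/16$. When $\psi_{b,k}(t)\ge1$, summing (6.3) therefore gives
$$P(G>t)\le\frac Ct\,e^{-\psi_{b,k}(t)/C}. \tag{6.4}$$
When $\psi_{b,k}(t)<1$, (6.4) follows from Markov's inequality.

Finally, $\psi\le\psi_{1,d+2}+\psi_{1+c^2,1}+1$. The geometric mean of (6.4) for these two types gives the upper bound.

*Proof of the lower bound.* By Section 3.1 and Fatou's lemma, it suffices to find a finitely supported prior. For a prior on one direction, (3.4) gives $P(G>t)\ge C^{-1}e^{-Ct}$. This is enough if $t$ is bounded. It is also enough if $d<100t$ or $c^2<3$, because then $\psi(t)\ge t/102$.

Assume now that $t$ is large, $d\ge100t$ and $c^2\ge3$. Put $T=2\sqrt t$. Draw $M=\lfloor\delta e^{T^2/2}/T\rfloor$ random directions as in Theorem 2, where $\delta>0$ is a small constant depending on $\kappa$. Consider the event
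$$|\alpha|\le1/T,\qquad d-\sqrt d\le|x'|^2\le d. \tag{6.5}$$
Its two conditions are independent, and the second has probability bounded below by the central limit theorem. Hence (6.5) has probability at least
$$C^{-1}\min\{1,\sqrt{(1+c^2)/t}\}\ge C^{-1}e^{-\psi(t)} .$$
On this event, $s^2\ge1/2$ and $0\le1-s^2\le(1+c^2)^{-1}+d^{-1/2}$. Lemma 2 therefore applies with $\theta\le C(1+\psi(t))$.

Condition on such an $x$, and let $\mathcal B_i$ be the event that
$$T\le z_i\le T+1/T,\qquad \max_{j\ne i}|z_j|<T,\qquad \sum_{j\ne i}J(z_j)\le J(T)/10 .$$
These events are disjoint. By Lemma 2 and (3.4),
$$MP(|z|\ge T)\le C\delta,\qquad ME[J(z);|z|<T]\le CMT^\kappa\le C\delta J(T).$$
For small $\delta$, the last two conditions in $\mathcal B_i$ thus hold with probability at least $1/2$, independently of $z_i$. The lower bound in (5.2) then gives
$$P\Big(\bigcup_i\mathcal B_i\Big)\ge\frac{Me^{-T^2/2-C\theta}}{CT}\ge\frac{e^{-C\psi(t)}}{Ct}.$$

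On $\mathcal B_i$, the direction $\omega_i$ has posterior weight at least $10/11$. By (3.4) and (5.4),
$$|Q|\ge\tfrac{10}{11}(T-C)-\tfrac1{11}(T+C)>T/2=\sqrt t .$$
Integrating over (6.5) proves the lower bound on average over the directions, and hence for some fixed choice of them. ∎

**Corollary 2.** In the cone model, with $\pi$ ranging over the smooth positive densities, $\sup_\pi E[G^2]\asymp\sqrt{d_*}$. Moreover, there is a constant $C_0$, depending only on $\kappa$, such that
$$\inf_\pi\operatorname{median}(K_n)\asymp\frac{d_*^{-1/3}}n\qquad\text{whenever } n\ge C_0\,d_*^{5/6}. \tag{6.6}$$

*Proof.* The upper bound in (6.2) gives $E[G^2]\le1+C\int_1^\infty e^{-\psi(t)/C}dt\le C\sqrt{d_*}$. The lower bound at $t=\sqrt{d_*}$ gives the reverse inequality for the supremum.

By (4.7), there is a constant $\delta>0$ such that $P(G\le2\delta d_*^{-1/3})\le1/8$ for every prior. By Theorem 2, $P(G>Cd_*^{-1/3})\le1/8$ for some prior. By Lemma 1, for every prior,
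$$P\big(|K_n/\tau-G|>\delta d_*^{-1/3}\big)\le\frac{Cd_*^{5/6}}{\delta n},$$
which is at most $1/8$ when $C_0$ is large. Since $\tau\asymp1/n$, (6.6) follows. ∎

## 7. CONCLUSIONS AND DISCUSSIONS

We have determined how far the Bayes generalization error at the apex of the cone model can depart from its mean. For the uniform prior on $\xi$ and a wide cone, $c^4\ge d$, the asymptotic picture is as follows.

| Quantity, multiplied by $2n$ | Size |
|---|---|
| Smallest Bayes median over priors on $\omega$ | $\asymp d^{-1/3}$ |
| Bayes mean, for every prior on $\omega$ | $1$ |
| Largest Bayes root mean square over priors on $\omega$ | $\asymp d^{1/4}$ |
| Mean for the MLE | $\asymp d$ |

For narrower cones, $d_*$ replaces $d$ in the Bayes rows. In particular, when $c$ is fixed, no prior on $\omega$ makes the rescaled median tend to zero as $d$ grows.

These results also give the singular fluctuation a further meaning. It was introduced to correct the bias of the training error. Corollary 1 shows that it also limits how poorly $\lambda/n$ can represent the error on a given sample.

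The lower bounds concern priors that behave like a power near the singularity. They do not apply to arbitrary estimators, since the estimator that always returns the apex has zero error there. We have not determined the best constants in (4.7) and (6.2). It also remains to describe the quantiles when the true parameter lies at a distance of order $1/\sqrt n$ from the apex.
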